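# Buffered Probability of Exceedance without Law Invariance: Optimality among All Convex Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buffered probability of exceedance (bPOE) is the tightest quasi-convex bound on the probability of exceedance among law-invariant bounds. This paper asks what remains of this property without law invariance. Call a convex subset of $\mathbb R^m$ *safe* if none of its points has more than $k$ coordinates above a threshold. We compare all safe sets by their probability of accepting $m$ independent, identically distributed losses.

For a continuous log-concave distribution function, the bPOE constraint is optimal up to an explicit factor that does not depend on $m$. For a log-concave density and fixed $k$, it is asymptotically optimal as $m\to\infty$, uniformly over thresholds beyond the mode of the maximum of two losses. Both results come from an exact optimality theorem for Poisson samples. That theorem also shows that, at threshold zero, a safe set occupies at most $(k+1)^k/k!$ times as much of the unit $\ell_1$ ball as one orthant does, and this constant is sharp. For square-integrable convex increasing transforms of a normal variable, and a fixed threshold above the mean, the advantage of the best safe set over bPOE tends to zero uniformly in $k$. Examples show that conditions on the distribution and on the threshold are needed.

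**Keywords:** buffered probability of exceedance, bPOE, conditional value-at-risk, chance constraint, law invariance, log-concavity

## 1. Introduction

Suppose that a decision is tested on $m$ equally likely scenarios and produces the losses $y=(y_1,\dots,y_m)$. A common requirement is that at most $k$ losses exceed a threshold $x$. In terms of the probability of exceedance (POE), this is the chance constraint $p_x(y)\le k/m$. It is not convex for $1\le k<m$, so it is usually replaced by a stronger convex constraint.

The standard replacement uses the *buffered probability of exceedance* (bPOE) [11, 16]. For $x\ne\sup X$, papers [11, 14] express it as

$$\bar p_x(X)=\min_{a\ge0}E[a(X-x)+1]^+. \tag{1}$$

Let $y_{(1)}\ge\dots\ge y_{(m)}$ be the ordered losses, and define the *bPOE set*

$$B=\{y\in\mathbb R^m\mid y_{(1)}+\dots+y_{(k+1)}\le(k+1)x\}.$$

This is a level set of conditional value-at-risk (CVaR). For $k+1<m$ it equals $\{y\mid\bar p_x(y)\le(k+1)/m\}$, see [11, Proposition 3.4].

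The known optimality properties of this constraint restrict its competitors. Book [8] shows that CVaR is the least convex risk measure above the quantile among law-invariant ones. Paper [11, Corollary 3.11] proves the counterpart for bPOE among closed law-invariant quasi-convex functions on a non-atomic space. Paper [13] treats approximations generated by one convex function of the loss. Paper [5] treats Wasserstein chance constraints and finds CVaR best in a class with few parameters.

Law invariance means that all scenarios are treated alike, and nothing in optimization requires this. One may discard some scenarios, divide them into groups, or rescale each of them, as paper [4] does. The resulting sets need not lie in $B$. We ask whether any of them is *larger* than $B$.

To measure size, let $\mathbf X=(X_1,\dots,X_m)$ consist of independent copies of a loss $X$ with distribution function $F$. Put

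$$\beta=P(\mathbf X\in B),\qquad \beta^*=\sup_K P(\mathbf X\in K),$$

where $K$ runs over all convex sets on which $p_x\le k/m$. The set $K$ may depend on $F$, but is fixed before the sample is drawn. Thus $\beta^*$ is the best chance that any convex test has of approving the decision. Clearly $\beta\le\beta^*$. With $\kappa_k=(k+1)^k/k!$, we prove the following converses.

1. If $F$ is continuous and log-concave and $F(x)<1$, then $\beta\ge(1-\eta)^k\beta^*$ for every $m$, where $\eta=P(X_1+X_2>2x\mid X_1>x)$ (proposition 4.2).
2. For $x=0$, every admissible $K$ satisfies $\int_K e^{-\|y\|_1}dy\le\kappa_k$, and $B$ attains this bound as $m\to\infty$ (proposition 4.3).
3. If $X$ has a log-concave density and $k$ is fixed, then $\beta^*/\beta\to1$ as $m\to\infty$, uniformly in $x$ beyond the mode of $\max\{X_1,X_2\}$ (corollary 4.5).
4. If $X$ has a log-concave density that is non-increasing on the tail with mean $x$, then $\beta^*\le C\beta\sqrt{1+\min\{k,\ln(1/\beta)\}}$ for all $m$ and $k$, with an absolute constant $C$ (proposition 5.2).
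5. If $X$ is a square-integrable, convex, strictly increasing function of a normal variable and $x>EX$ is fixed, then $\max_k(\beta^*-\beta)\to0$ as $m\to\infty$ (proposition 5.3).

To our knowledge, this comparison has not been made before. Paper [3] studies the asymptotic loss of CVaR for rare events, but measures it against the chance constraint itself. The closest geometric result that we know is in [18]: a convex body of volume $V\ge6^m$ has a coordinate projection containing at least $6^{-m}V$ integer cells. Statement 2 also deduces a property of coordinate projections from volume, with a sharp constant that is independent of the dimension.

Several tools are borrowed. Replacing a coordinate by many copies and comparing them at an optimum is familiar from extremal graph theory, see [12]. Section 5 combines the tangent-line argument of [13] with induction on the dimension, as used for concentration in [17]. It also uses exponential tilting [1] and Lindeberg's replacement method. The main new step is the variation of scenario weights in proposition 3.1.

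Section 2 describes the competitors of $B$. Section 3 proves exact optimality for Poisson samples, and section 4 derives statements 1–3 from it. Section 5 proves statements 4 and 5. The appendix collects the auxiliary facts.

## 2. Safe Sets

This section reduces arbitrary convex approximations to finite systems of weights. Throughout, $0\le k<m$ unless stated otherwise. In proofs we translate the losses so that $x=0$.

**Definition 1.** *A convex set $K\subseteq\mathbb R^m$ is safe if each of its points has at most $k$ coordinates greater than $x$.*

**Proposition 2.1.** *Let $x=0$. Every safe set is contained in a safe cone*

$$K_w=\Big\{y\ \Big|\ \sum_{i\in S}w_{S,i}\,y_i\le0\ \text{ for all } S\subseteq\{1,\dots,m\},\ |S|=k+1\Big\},$$

*where each vector $w_S$ is non-negative and non-zero. Equal weights give $B$, and $B$ contains every permutation-invariant safe set.*

*Proof.* The projection of a safe set $K$ on the coordinates $S$ is convex and misses the open positive orthant. Separating these two sets gives $w_S$. The cone $K_w$ is safe, because a point that is positive on $S$ violates the constraint for $S$.

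Let $K$ be permutation-invariant and $y\in K$. Average $y$ over the permutations of its $k+1$ largest coordinates. The resulting point of $K$ has $k+1$ coordinates equal to their mean, so this mean is non-positive. □

It therefore suffices to bound the probabilities of the cones $K_w$. These cones are *decreasing*: lowering a coordinate does not lead out of them. Note that $w_{S,i}$ may depend on the whole set $S$, so rescaling the scenarios gives only a small part of this family.

## 3. Exact Optimality for Poisson Samples

This section considers a model in which each scenario is replaced by a Poisson process of points. Adding a point to such a process leaves the law of the other points unchanged. This makes it possible to compare scenarios with one another.

Let $F$ be a continuous log-concave distribution function. Put $\Lambda=-\ln F$ and $\lambda=-\Lambda'$, with $\lambda=+\infty$ where $F=0$. The function $\lambda$ is non-increasing.

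For each *type* $b\in\{1,\dots,n\}$, let $\xi_{b,1}>\xi_{b,2}>\cdots$ be the points of a Poisson process with mean number $\Lambda(t)$ of points above $t$. The $n$ processes are independent, and $\xi$ denotes the whole configuration. The highest point of each type has distribution $F$. The $N$ highest points have the density

$$e^{-\Lambda(y_N)}\prod_{r=1}^N\lambda(y_r),\qquad y_1>\dots>y_N. \tag{2}$$

**Definition 2.** *A rule $w$ assigns to each multiset $s$ of $k+1$ types non-negative weights $w(s,b)$, $b\in s$, not all zero. Let $S$ be a set of $k+1$ points whose types form $s$. For a point $i\in S$ of type $b$ and height $\xi_i$, put $w_{S,i}=w(s,b)$. The rule accepts $\xi$ if*

$$w_S\cdot\xi:=\sum_{i\in S}w_{S,i}\,\xi_i\le0\quad\text{for every such } S.$$

The *bPOE rule* has equal weights. It accepts when the $k+1$ highest points, regardless of type, have a non-positive sum.

**Proposition 3.1.** *For every continuous log-concave $F$ and all $n$ and $k$, the bPOE rule has the largest acceptance probability among all rules.*

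*Proof.* All rules coincide for $k=0$, so let $k\ge1$. We show that an optimal rule cannot distinguish between types.

*Step 1: regularization.* For a multiset $s$, let $S(s)$ consist of the highest points of each type, in the numbers prescribed by $s$. Put $g_s=w_{S(s)}\cdot\xi$. Since the weights are non-negative, acceptance means that $g_s\le0$ for all $s$. We use the $N=k+2$ highest points of each type as coordinates.

We may assume that $\lambda$ is continuous, bounded, positive, strictly decreasing, and $O(e^{-t})$ as $t\to\infty$. Indeed, the functions

$$\lambda_j(t)=j\int_t^{t+1/j}\min\{\lambda(u),j\}\,I(u<j)\,du+\frac1{j(1+e^t)}$$

have these properties. On $\{F>0\}$ we have $\lambda_j\to\lambda$ almost everywhere, and the corresponding $\Lambda_j$ converge to $\Lambda$. By Scheffé's lemma, the densities (2) converge in $L^1$. Under this assumption, (2) is positive on the ordered region and decays exponentially in $\|y\|$.

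The acceptance probability is continuous in $w$, since $P(g_s=0)=0$. So it suffices to consider, for each $M\ge1$, the class $\mathcal W_M$ of rules with positive weights such that $w(s,b)\le Mw(s,c)$ for all $b,c\in s$. This class is closed under addition. It becomes compact when the weights of each $s$ are normalized to have sum one. Let $w$ be an optimal rule in $\mathcal W_M$, and let $A$ be its acceptance set.

*Step 2: a feasible direction.* Let $T$ be a set of $k$ points. Denote by $\ell_{T,b}(\xi)$ the greatest height at which a new point of type $b$ satisfies the constraint that it forms with $T$. This is a linear form in the heights of $T$, with negative coefficients. Put

$$\tau_b(\xi)=\min_T\ell_{T,b}(\xi),\qquad \bar\tau=\frac1n\sum_b\tau_b.$$

The minimum involves only the $k$ highest points of each type, so $\tau_b$ is continuous. The configuration $\xi$ with a new point of type $b$ at height $t$ is accepted if and only if $\xi\in A$ and $t\le\tau_b(\xi)$.

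Define new weights $v$ by

$$v_S\cdot\xi=\sum_{i\in S}w_{S,i}\,\frac1n\sum_{b=1}^n\big(\xi_i-\ell_{S\setminus i,\,b}(\xi)\big). \tag{3}$$

The coefficients of $\xi_i-\ell_{S\setminus i,b}$ are proportional to the weights that $w$ would give to $S$ if the type of $i$ were changed to $b$. They are therefore positive, with ratios at most $M$. The same holds for their positive combination (3). Formula (3) treats points of equal type symmetrically, so $v$ is a rule and $v\in\mathcal W_M$.

Consequently, the right derivative $D$ of the acceptance probability of $w+\varepsilon v$ at $\varepsilon=0$ satisfies $D\le0$.

*Step 3: the derivative.* The forms $g_s$ have distinct supports and non-negative coefficients. Proposition A.1 therefore gives

$$D=-\sum_s\int_{A\cap\{g_s=0\}}v_{S(s)}\cdot\xi\ d\sigma_s. \tag{4}$$

Here $\sigma_s$ is surface measure, multiplied by the density of $\xi$ and divided by $\|\nabla g_s\|$.

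Take $\xi\in A$ with $g_s(\xi)=0$, and write $S=S(s)$. Let $i\in S$ have type $c$, and let $\zeta$ be $\xi$ with the point $i$ deleted. Then $\zeta\in A$ and

$$\xi_i\le\tau_c(\zeta)\le\ell_{S\setminus i,c}(\zeta)=\xi_i.$$

Thus $\xi_i=\tau_c(\zeta)$. Also $\ell_{S\setminus i,b}\ge\tau_b(\zeta)$ for every $b$. Hence the term of $i$ in $-v_S\cdot\xi$ is at least

$$w_{S,i}\big(\bar\tau(\zeta)-\tau_c(\zeta)\big). \tag{5}$$

Parametrize the face $\{g_s=0\}$ by the coordinates other than $\xi_i$. The point $i$ has rank at most $k+1<N$ within its type. Removing its factor from (2) thus leaves the density of the $N-1$ highest points of that type. It follows that

$$w_{S,i}\,d\sigma_s=\lambda(\tau_c(\zeta))\,dP(\zeta).$$

Conversely, fix $c$. For almost every $\zeta\in A$, the set $T$ attaining $\tau_c(\zeta)$ is unique, and no point has height $\tau_c(\zeta)$. Insert a point $i$ of type $c$ at this height. The new configuration is accepted, and the constraint for $T\cup\{i\}$ is active. As the weights are positive, $T\cup\{i\}$ must be $S(s)$ for its multiset $s$. Thus the pairs $(s,i)$ with $i$ of type $c$ cover almost every $\zeta\in A$ exactly once.

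Combining (4) and (5), we obtain

$$D\ge\sum_cE\big[I_A\,\lambda(\tau_c)(\bar\tau-\tau_c)\big]=\frac1n\sum_{b<c}E\big[I_A\,(\lambda(\tau_b)-\lambda(\tau_c))(\tau_c-\tau_b)\big].$$

Since $\lambda$ is strictly decreasing, each integrand on the right is positive unless it has $\tau_b=\tau_c$ or $\xi\notin A$. But $D\le0$. Hence $\tau_1=\dots=\tau_n$ almost everywhere on $A$. The set $A$ is convex and has interior points, so by continuity the equality holds everywhere on $A$.

*Step 4: changing types.* Take an accepted configuration with distinct heights. Delete a point and insert it again at the same height, with type 1. Since the thresholds $\tau_b$ agree on $A$, the new configuration is accepted.

Do this for each of the $k+1$ highest points. They now have the same type, hence equal weights, so their sum is non-positive. Therefore the bPOE rule accepts almost every configuration that $w$ accepts. □

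## 4. Consequences for Ordinary Samples

Section 4.1 embeds an arbitrary safe set in the Poisson model. Section 4.2 deduces a sharp volume bound. Section 4.3 applies it to a fixed number of exceedances.

### 4.1. A Bound Independent of the Sample Size

Take $n=m$ types, and let $\pi$ be the acceptance probability of the bPOE rule.

**Proposition 4.1.** *Let $F$ be continuous and log-concave, and let $x=0$. For every cone $K_w$,*

$$E\Big[I(\mathbf X\in K_w)\prod_{b:\,X_b>0}\frac{F(-X_b)}{F(X_b)}\Big]\le\pi\le\beta. \tag{6}$$

*Proof.* Realize the sample as $X_b=\xi_{b,1}$. The $k+1$ highest points of $\xi$ are at least as high as the $k+1$ largest $X_b$. This gives $\pi\le\beta$.

Define a rule as follows. For a set $S$ of $k+1$ distinct types, use the weights $w_S$ of the cone. For any other multiset, choose a repeated type, give it weight one, and give the other types weight zero. This rule accepts whenever $\mathbf X\in K_w$ and $\xi_{b,1}+\xi_{b,2}\le0$ for all $b$.

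Given $X_b=t$, the last inequality is automatic for $t\le0$. For $t>0$ it has probability $e^{\Lambda(t)-\Lambda(-t)}=F(-t)/F(t)$. So the rule accepts with probability at least the left side of (6). Proposition 3.1 completes the proof. □

**Proposition 4.2.** *Let $F$ be continuous and log-concave, with $F(x)<1$. Then, for all $m$ and $k$,*

$$\beta\ge(1-\eta)^k\beta^*,\qquad \eta=P(X_1+X_2>2x\mid X_1>x).$$

*Proof.* In (6), condition on the set $J$ of positive coordinates. Only sets with $|J|\le k$ contribute. The coordinates remain independent, and both the indicator and the product are non-increasing in them. By fact (F1) of the appendix, these two factors are positively correlated. Finally,

$$E[F(-X)/F(X)\mid X>0]\ge E[F(-X)\mid X>0]=1-\eta.$$

Hence the left side of (6) is at least $(1-\eta)^kP(\mathbf X\in K_w)$. □

**Example 1.** *For standard exponential losses, $\eta=(1+x)e^{-x}$. With $x=10$ and $k=10$, no safe set improves the acceptance probability of $B$ by more than $0.51\%$ of its value, whatever the sample size.*

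**Example 2.** *Proposition 4.2 fails for general $F$. Let $m$ be even, $P(X=1)=2/m=1-P(X=0)$, $x=0.6$ and $k=2$. Then $\eta=2/m\to0$. The set $B$ accepts at most one unit loss, so $\beta\to3e^{-2}$. Now split the scenarios into two halves, and impose on each half the bPOE constraint with $k=1$. This safe set accepts one unit loss in each half, so its probability tends to $4e^{-2}$.*

### 4.2. Volume of Safe Sets

**Proposition 4.3.** *Let $K\subseteq\mathbb R^m$ be convex, and suppose that each of its points has at most $k$ positive coordinates. Then*

$$\int_Ke^{-\|y\|_1}dy\le\kappa_k,\qquad \operatorname{vol}\{y\in K\mid\|y\|_1\le1\}\le\frac{\kappa_k}{m!}.$$

*For each $k$, the constant $\kappa_k=(k+1)^k/k!$ is approached by $K=B$ as $m\to\infty$.*

*Proof.* We may take $K=K_w$. For a cone, the integral equals $m!$ times the volume, so the two inequalities are equivalent.

Apply (6) with $F(t)=\min\{1,e^{t-R}\}$, where $R>0$. The left side equals

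$$e^{-mR}\int_{K\cap(-\infty,R)^m}e^{-\|y\|_1}dy.$$

The points of all types together form a Poisson process of rate $m$ on $(-\infty,R)$. Let $-q$ be its $(k+1)$-th highest point, and let $u_1>\dots>u_k>0$ be the distances from $-q$ to the higher points. The bPOE rule accepts when $\sum u_i\le(k+1)q$. Dropping the restriction that the points lie below $R$, we get

$$\pi\le\int_0^\infty m^{k+1}e^{-m(R+q)}\,\frac{((k+1)q)^k}{(k!)^2}\,dq=e^{-mR}\kappa_k.$$

Let $R\to\infty$. Sharpness follows from the limit (7) below, applied to the Laplace distribution; that limit is computed directly. □

### 4.3. A Fixed Number of Exceedances

Let $X$ have a log-concave density $f$, taken upper semicontinuous. Then $F$ and $1-F$ are log-concave. Denote by $x_0$ the smallest maximizer of $fF$, that is, the mode of $\max\{X_1,X_2\}$. For the standard normal law, $x_0\approx0.506$. For the exponential and Laplace laws, $x_0$ is the median.

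The simplest safe set requires all losses to be at most $x$, and has probability $F(x)^m$. The next proposition determines how much a convex constraint can gain over it.

**Proposition 4.4.** *Let $X$ have a log-concave density, and let $0<F(x)<1$. For fixed $k$, as $m\to\infty$,*

$$\beta/F(x)^m\to\kappa_k, \tag{7}$$

*locally uniformly in $x$. If also $x\ge x_0$, then $\beta^*\le\kappa_kF(x)^m$ for all $m$ and $k$.*

*Proof.* Put $\lambda_0=f(x)/F(x)$. Conditioning on the $(k+1)$-th largest loss $x-q$ gives

$$\beta=m\binom{m-1}k\int_0^\infty f(x-q)F(x-q)^{m-k-1}\int_{u\ge0,\ \sum u_i\le(k+1)q}\ \prod_{i=1}^kf(x-q+u_i)\,du\,dq.$$

Rescale $q$ and $u$ by the factor $m\lambda_0$. The density $f$ is bounded and is continuous near $x$. Log-concavity gives $F(x-q)\le F(x)e^{-\lambda_0q}$. By dominated convergence,

$$\frac{\beta}{F(x)^m}\to\frac1{k!}\int_0^\infty e^{-q}\frac{((k+1)q)^k}{k!}\,dq=\kappa_k.$$

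The same argument works along thresholds $x_m\to x$, which gives local uniformity.

Now let $x=0\ge x_0$. The right derivative of $\ln(fF)$ at zero is non-positive. Hence $f(t)\le f(0)e^{-\lambda_0t}$ for $t\ge0$. Together with $F(t)\le F(0)e^{\lambda_0t}$ for $t\le0$, this yields

$$F(t)\le\nu((-\infty,t])\quad\text{for all }t,\qquad \nu(dt)=F(0)\lambda_0e^{-\lambda_0|t|}dt.$$

Since $K_w$ is decreasing, replacing the law of one coordinate by $\nu$ cannot reduce its measure. Replace all the coordinates in turn, and rescale the cone by $\lambda_0$. We obtain

$$P(\mathbf X\in K_w)\le F(0)^m\int_{K_w}e^{-\|y\|_1}dy\le\kappa_kF(0)^m,$$

by proposition 4.3. □

**Corollary 4.5.** *If $X$ has a log-concave density and $k$ is fixed, then*

$$\lim_{m\to\infty}\ \sup_{x\ge x_0}\ \beta^*/\beta=1.$$

*Proof.* For $x\ge\sup X$ we have $\beta=1$. So it suffices to consider thresholds $x_m\in[x_0,\sup X)$ that converge to a limit in $[x_0,\sup X]$. If the limit is below $\sup X$, use proposition 4.4. Otherwise use proposition 4.2, for which we must check that $\eta\to0$.

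If $\sup X<\infty$, then $\eta\le1-F(2x_m-\sup X)\to0$. Suppose that $\sup X=\infty$. Since $1-F$ is log-concave, the conditional law of $X-x$ given $X>x$ decreases stochastically in $x$. These overshoots are therefore tight, and

$$\eta=E[1-F(x_m-(X-x_m))\mid X>x_m]\to0.\qquad\square$$

**Example 3.** *A lower bound on the threshold is necessary. For $k=1$, the safe set that ignores the first scenario and requires $y_i\le x$ for $i\ge2$ has probability $F(x)^{m-1}$. By (7), it beats $B$ asymptotically by the factor $1/(2F(x))$ whenever $0<F(x)<1/2$. Thus, for exponential and Laplace losses with $k=1$, the range $x\ge x_0$ cannot be enlarged.*

## 5. An Arbitrary Number of Exceedances

When $k$ is proportional to $m$, the factor $(1-\eta)^k$ is too small to be useful. This section uses induction on the number of scenarios instead, and formula (1) appears at each step.

Write $\beta^*(j,k)$ for the optimal probability with $j\ge0$ scenarios. Set it to $0$ for $k<0$ and to $1$ for $k\ge j$. Let $x=0$, and let $K\subseteq\mathbb R^{j+1}$ be a cone $K_w$, or the whole space if $k>j$. Put

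$$u(t)=P((t,X_1,\dots,X_j)\in K).$$

The probability of $K$ is $Eu(X)$. The function $u$ is non-increasing. The sections of $K$ are safe, with one exceedance already used when $t>0$, so

$$u(t)\le\beta^*(j,k)\ \text{ for all }t,\qquad u(t)\le\beta^*(j,k-1)\ \text{ for }t>0. \tag{8}$$

Put $Z_a(t)=[at+1]^+$ for $0\le a<\infty$. Let $Z_\infty(t)$ be $0$ for $t\le0$ and $+\infty$ for $t>0$. We use two observations.

**(T)** Let $\psi:\mathbb R\to[0,\infty]$ be convex and non-decreasing, with $\psi\ge1$ on $(0,\infty)$. Then $\psi\ge Z_a$ for some $a\in[0,\infty]$. Indeed, if $\psi$ is finite at a positive point, then $\psi(0)\ge1$, and we take a supporting line at zero. Otherwise take $a=\infty$.

**(S)** If $0<a<\infty$ and $\sum_iZ_a(X_i)\le k+1$, then $\mathbf X\in B$. To see this, keep only the terms of the $k+1$ largest losses.

### 5.1. Log-Concave Densities

**Proposition 5.1.** *If $X$ has a log-concave density, then for every $\theta>0$,*

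$$\beta^*\le e^{\theta k}M(\theta)^m,\qquad M(\theta)=\sup_{a\ge0}E\exp\big(-\theta[a(X-x)+1]^+\big).$$

*Proof.* The bound holds with no scenarios. Suppose that it holds with $j$ scenarios, for all $k$. By (F2), the function $u$ is log-concave. By (8), the function

$$\psi=\theta^{-1}\ln\big(e^{\theta k}M(\theta)^j/u\big)$$

satisfies the assumptions of (T). Hence $u\le e^{\theta k}M(\theta)^je^{-\theta Z_a}$ for some $a$. Now take expectations. The case $a=\infty$ is a limit of finite values of $a$. □

**Proposition 5.2.** *Let $X$ have a log-concave density $f$, and let $EX<x<\sup X$. Define $q_0>0$ by $E[X\mid X>x-q_0]=x$, and suppose that $f$ is non-increasing on $(x-q_0,\infty)$. Then, for all $m$ and $k$,*

$$\beta^*\le C\beta\sqrt{1+\min\{k,\ln(1/\beta)\}},$$

*where $C$ is an absolute constant.*

*Proof.* For $k=0$ we have $\beta^*=\beta$, so let $k\ge1$. Put $p=P(X>-q_0)=\bar p_0(X)$.

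For $0<q\le q_0$, let $Z=[1+X/q]^+$, and tilt the law of $X$ by $e^{-\theta Z}$. The density of $Z$ on $(0,\infty)$ is non-increasing. The tilted conditional mean of $Z$ given $Z>0$ is therefore at most $1/\theta$. It is at least $1$ at $\theta=0$, and it decreases strictly in $\theta$. So it equals $1$ for a unique $\theta=\theta(q)\in[0,1]$. This value is continuous in $q$ and vanishes only at $q_0$.

Denote the tilted law by $\tilde P$, and put $\rho(q)=\tilde P(Z>0)$. Then $\rho(q_0)=p$. By Markov's inequality,

$$\rho(q)\le2\tilde P(0<Z<2)\le2P(|X|<q)/F(-q)\to0\quad\text{as }q\to0.$$

Let $\Sigma$ be the sum of the $m$ values of $Z$ in the sample, and let $J$ count its non-zero terms. Under $\tilde P$, the variable $J$ is binomial with parameters $m$ and $\rho(q)$. Given $J\ge1$, the sum $\Sigma$ has a log-concave density with mean $J$. By (F4), its variance lies between $J/3$ and $J$.

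If $k\ge mp$, take $q=q_0$, so that $\tilde P=P$. Facts (F4) and (F5) and observation (S) give $\beta\ge P(\Sigma\le J\le k)\ge1/(2e)$, which suffices. Otherwise choose $q<q_0$ with $m\rho(q)=k$, and fix $\theta=\theta(q)>0$.

*The supremum in $M(\theta)$ is attained at $a=1/q$.* Put $G(r)=E\exp(-\theta[1+X/r]^+)$. With an independent standard exponential variable $Y$,

$$G(r)=EF\big(r(Y/\theta-1)\big),\qquad G'(r)=\theta r^{-2}e^{-\theta}E\big[Xe^{-\theta X/r};\,X>-r\big].$$

The first formula shows that $G$ is concave on $(0,q_0]$, since $F$ is concave on $[-q_0,\infty)$. The second gives $G'(q)=0$, by the choice of $\theta$. It also gives $G'(r)\le0$ for $r\ge q_0$, because $Xe^{-\theta X/r}\le X$ and $E[X;X>-r]\le0$. Thus $M(\theta)=G(q)$.

Put $\gamma=e^{\theta k}G(q)^m$. Proposition 5.1 and observation (S) give

$$\beta^*\le\gamma,\qquad \beta\ge P(\Sigma\le k)=\gamma\,\tilde E\big[e^{\theta(\Sigma-k)};\,\Sigma\le k\big].$$

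*The last expectation is not small.* Below, $c_1,c_2,c_3$ are positive absolute constants. Under $\tilde P$, the variable $J$ is unimodal with mode $k$. By Chebyshev's inequality, $|J-k|\le2\sqrt k$ with probability at least $3/4$. Unimodality then gives $\tilde P(|J-k|\le\sqrt k/50)\ge c_1$.

For such $J$, the interval $[k-\sqrt k/50,\,k]$ lies within one ninth of a standard deviation of the conditional mean of $\Sigma$. By (F4), the density of $\Sigma$ is at least $c_2/\sqrt k$ on this interval. Integrating, we obtain

$$\beta\ge\frac{c_3\gamma}{1+\theta\sqrt k}.$$

*It remains to bound $\theta$.* We know that $\theta\le1$. Under $\tilde P$, the variable $Z$ has mean $k/m$ and variance at least $k/(3m)$. Since $e^y\ge1+y+y^2/3$ for $y\ge-1$,

$$\frac1\beta\ge\frac1\gamma=\tilde Ee^{\theta(\Sigma-k)}\ge\Big(1+\frac{\theta^2k}{9m}\Big)^m\ge e^{\theta^2k/10}.$$

Hence $\theta^2k\le\min\{k,10\ln(1/\beta)\}$, and the result follows. □

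The assumptions hold for uniform and exponential losses whenever $EX<x<\sup X$. For standard normal losses they hold when $x\ge\sqrt{2/\pi}$.

### 5.2. Convex Transforms of a Normal Variable

For a fixed threshold, $\beta$ passes from $0$ to $1$ in a window of width of order $\sqrt m$ around $k=m\bar p_x(X)$. The next proposition shows that no safe set does better by a fixed amount anywhere in this window. It covers normal, exponential and lognormal losses, and Pareto losses with finite variance. Denote by $\Phi$ and $\varphi$ the standard normal distribution function and density.

**Proposition 5.3.** *Let $X=g(V)$, where $V$ is standard normal and $g$ is convex and strictly increasing. Suppose that $EX^2<\infty$ and $x>EX$. Let $a_0$ be the minimizer in (1), and put*

$$p=\bar p_x(X),\qquad \sigma^2=\operatorname{Var}\,[a_0(X-x)+1]^+.$$

*Then, as $m\to\infty$, both $\beta$ and $\beta^*$ equal*

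$$\Phi\Big(\frac{k-pm}{\sigma\sqrt m}\Big)+o(1),$$

*uniformly in $k$.*

*Proof.* Write $Z_a$ for $Z_a(X)$. The derivative of $EZ_a$ is $E[X;X>-1/a]$. It has exactly one zero, so $a_0$ is unique and positive. The lower bound for $\beta$ follows from (S) and the central limit theorem. It remains to bound $\beta^*$ from above.

*Step 1: adding a scenario.* Suppose that $0<\varepsilon<1$, $s>0$, $d\in\mathbb R$, and

$$\beta^*(j,k)\le\varepsilon+\Phi((k-d)/s)\quad\text{for all }k. \tag{9}$$

Since $K$ is convex and decreasing and $g$ is convex, the set $\{(t,v)\mid(t,g(v_1),\dots,g(v_j))\in K\}$ is closed and convex. By (F3), the function $\Phi^{-1}(u)$ is concave. The one exception to check is that $u$ takes the value $1$. Then every non-empty section is the whole space, so $u$ is an indicator function.

The map $y\mapsto z=\Phi^{-1}(\Phi(y)-\varepsilon)$ is increasing and concave where it is defined. Indeed, its derivative is $\varphi(y)/\varphi(z)$. The logarithmic derivative of this ratio is $\varphi(y)(z/\varphi(z)-y/\varphi(y))$, which is negative because $z<y$.

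In either case, therefore,

$$\psi=k-d-s\,\Phi^{-1}([u-\varepsilon]^+)$$

is convex. By (8) and (9), observation (T) applies to $\psi$. With $z=(k-d)/s$, it gives

$$\beta^*(j+1,k)\le\varepsilon+\sup_{0\le a\le\infty}E\Phi(z-Z_a/s). \tag{10}$$

*Step 2: the best slope.* Choose $a_1>a_0$ so large that $Z^*=Z_{a_1}I(X>0)$ has mean at least $1$. For $a\ge a_1$ we have $Z_a\ge Z^*$. So it suffices to consider $Z$ in the family $\{Z_a\mid a\le a_1\}\cup\{Z^*\}$. This family is dominated by a square-integrable variable. Taylor's formula gives

$$E\Phi(z-Z/s)=\Phi(z)-\varphi(z)\Big(\frac{EZ}s+\frac{z\,EZ^2}{2s^2}\Big)+o(s^{-2}) \tag{11}$$

as $s\to\infty$, uniformly in $z$ and $Z$.

Subtract the same expansion for $Z_{a_0}$. The main term of the difference is

$$\varphi(z)\Big(-\frac{EZ-p}s+\frac{z(EZ_{a_0}^2-EZ^2)}{2s^2}\Big).$$

Always $EZ\ge p$. Given $\delta>0$, uniqueness of $a_0$ provides $\delta'>0$ such that each $Z$ in the family satisfies either $|EZ^2-EZ_{a_0}^2|\le\delta$ or $EZ\ge p+\delta'$. In the first case, the term is at most $\delta/s^2$. In the second, it is positive only when $|z|$ exceeds a fixed multiple of $s$, and there $|z|\varphi(z)=o(1)$. Thus $a_0$ is optimal in (10) up to $o(s^{-2})$.

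Expansion (11) also holds for a normal variable with mean $p$ and variance $\sigma^2$. Replacing $Z_{a_0}$ by this variable, we conclude that

$$\beta^*(j+1,k)\le\varepsilon+o(s^{-2})+\Phi\Big(\frac{k-d-p}{\sqrt{s^2+\sigma^2}}\Big). \tag{12}$$

The error term does not depend on $j$, $k$, $d$ or $\varepsilon$.

*Step 3: iteration.* Fix $\varepsilon\in(0,1/2)$ and $h>0$. For $j=0$, inequality (9) holds with $s=h\sqrt m$ and $d=-s\Phi^{-1}(1-\varepsilon)$. Apply (12) $m$ times. The errors add up to $o(1)$, since $s^2\ge h^2m$ throughout. Hence

$$\beta^*\le\varepsilon+o(1)+\Phi\Big(\frac{k-pm+h\sqrt m\,\Phi^{-1}(1-\varepsilon)}{\sqrt{(h^2+\sigma^2)m}}\Big).$$

Let $m\to\infty$, then $h\to0$, and then $\varepsilon\to0$. □

## 6. Conclusions

Without law invariance, the bPOE set no longer contains all its competitors. Under the conditions of this paper, it is nevertheless nearly the most probable of them. Its optimality is exact for Poisson samples with a convex tail intensity. It is asymptotic for ordinary samples in the settings of corollary 4.5 and proposition 5.3. In these settings, no weighting, grouping or discarding of scenarios that is fixed in advance gives a first-order improvement. The results do not cover weights computed from the sample itself, as in [4].

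We have not proved that $\beta^*=\beta$ for finite $m$ and $k\ge1$, and example 3 shows that this fails at low thresholds. Whether it holds at high thresholds, for instance for normal losses, is open. It is also open whether $\kappa_k$ remains the right constant in proposition 4.3 when the $\ell_1$ ball is replaced by the Euclidean ball or the cube.

## Appendix A. Auxiliary Facts

The following published results are used above.

- **(F1)** Bounded coordinatewise non-increasing functions of independent real random variables have non-negative covariance (Harris's inequality; see [7]).
- **(F2)** Marginals of log-concave functions are log-concave [15]. In particular, log-concave densities are closed under convolution.
- **(F3)** For the standard Gaussian measure $\mu$, non-empty closed convex sets $U,W$, and $0<t<1$, Ehrhard's inequality [6] states that
$$\Phi^{-1}(\mu(tU+(1-t)W))\ge t\,\Phi^{-1}(\mu(U))+(1-t)\,\Phi^{-1}(\mu(W)),$$
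whenever the right side is defined.
- **(F4)** A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ gives mass at least $1/e$ to $(-\infty,0]$. It is bounded below by a positive absolute constant on $[-1/9,1/9]$, see [10, Section 5]. A log-concave density on $(0,\infty)$ with mean $1$ has variance at most $1$, see [2]. If it is also non-increasing, its variance is at least $1/3$, since it is a mixture of uniform densities on intervals $(0,t)$.
- **(F5)** A binomial variable $J$ satisfies $P(J\le k)\ge1/2$ for every integer $k\ge EJ$. If $EJ$ is an integer, it is the mode [9].

**Proposition A.1.** *Let $g_s$ and $h_s$ be finitely many linear forms on $\mathbb R^d$, with the $g_s$ non-zero and pairwise non-proportional. Let a probability density $\rho$ decay exponentially. Suppose that it is continuous outside finitely many hyperplanes, none of which is $\{g_s=0\}$. Put $A_\varepsilon=\bigcap_s\{g_s+\varepsilon h_s\le0\}$. Then, with $H$ denoting surface measure,*

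$$\frac d{d\varepsilon}\Big|_{\varepsilon=0+}\int_{A_\varepsilon}\rho=-\sum_s\int_{A_0\cap\{g_s=0\}}\frac{h_s\,\rho}{\|\nabla g_s\|}\,dH.$$

*Proof.* The constraint $s$ changes its truth value only in a cone $\{|g_s(y)|\le C\varepsilon\|y\|\}$. The intersection of two such cones has solid angle $O(\varepsilon^2)$. Its probability is also $O(\varepsilon^2)$, since $\rho$ has an integrable radial majorant. Up to this error, the constraints may be varied one at a time.

For a single constraint, integrate first along the normal to $\{g_s=0\}$. Above a point $y$ of this hyperplane, the boundary moves by $-\varepsilon h_s(y)/\|\nabla g_s\|+O(\varepsilon^2\|y\|)$. Divide by $\varepsilon$ and apply dominated convergence. □
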